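# WHEN DOES LEAST SQUARE RANKING WITH RANDOM FEATURES CONVERGE IN THE RKHS NORM?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributed least square ranking with random features (DRank-RF) is evaluated in the norm of the kernel that the features replace. We ask when the features preserve the learning rate in this norm. For the Matérn kernel of smoothness $\nu$ in dimension $d$ there are two thresholds. At the optimal regularization for the exact kernel, ordinary Fourier features can match its rate if and only if $\nu>d/2$, and we find the number required up to logarithms. For $\nu<d/2$, adding features drives the error to infinity. Some bounded unbiased feature map matches the rate if and only if $\nu>d/4$. The lower bound behind the second threshold covers every number of features and every regularization parameter.

## 1 INTRODUCTION

Least square ranking fits a score function to differences of labels. Its integral operator theory measures error in the norm $\|\cdot\|_K$ of the reproducing kernel Hilbert space (RKHS), in both the centralized and the distributed setting (Chen, 2012; Chen et al., 2021). For a Matérn kernel this is a Sobolev norm, so it controls the score uniformly, together with its roughness.

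Random features (Rahimi & Recht, 2007) replace $K$ by an average of $m$ kernels of rank one. Their $L^2$ theory is well developed (Rudi & Rosasco, 2017; Wang, 2026). The paper *Distributed Least Square Ranking with Random Features*, cited below as [DRF], introduces DRank-RF and states a rate in $\|\cdot\|_K$ for all sufficiently large $m$. However, a random feature has infinite mean square $K$-norm whenever the RKHS is infinite-dimensional. It is therefore unclear whether even unlimited features recover the exact estimator in this norm.

We settle this for Matérn kernels. Our contributions are the following. 1) For Fourier features we determine, up to a logarithm, the variance that they add to the exact estimator's error bound. It decays with $m$ only when $\nu>d/2$. 2) We prove a variance lower bound for all bounded unbiased feature maps when $\nu<d/2$, and match it up to a logarithm. 3) We construct localized features that converge for every $\nu>d/4$, and show that for $\nu\le d/4$ every feature map and every tuning loses a power of the sample size.

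Section 2 gives the setting and Section 3 the feature maps. Section 4 states the results, and Section 5 compares them with earlier work. All proofs are in the Appendix.

## 2 BACKGROUND

Let $\mathcal X=[0,1]^d$, and let the input law $\rho_{\mathcal X}$ have a density bounded above and away from zero. The Matérn kernel is
$$K(x,x')=\int\cos(\xi\cdot(x-x'))\,\varrho(\xi)\,d\xi,\qquad \varrho(\xi)\propto(1+|\xi|^2)^{-s},\qquad s=\nu+d/2,$$
where $\varrho$ is a probability density and $\nu>0$. Its RKHS $\mathcal H_K$ is $H^s(\mathcal X)$ with an equivalent norm. Put
$$\gamma=\frac d{2\nu+d},\qquad \beta=\frac d{2\nu}=\frac\gamma{1-\gamma}.$$

### 2.1 LEAST SQUARE RANKING

We observe $N$ independent pairs with $y=f_\rho(x)+\varepsilon$, where $\mathbb E[\varepsilon|x]=0$, $|\varepsilon|\le b_0$ and $\mathbb E[\varepsilon^2|x]\ge\sigma^2>0$. With $K_x=K(x,\cdot)$, the ranking operator is
$$L_Kf=\iint f(x)(K_x-K_{x'})\,d\rho_{\mathcal X}(x)\,d\rho_{\mathcal X}(x').$$
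As in [DRF], we assume $f_\rho\in\mathcal F_r=\{L_K^rg:\|g\|_K\le1\}$ with $0<r\le1$.

### 2.2 DRANK AND DRANK-RF

Call a feature map $\psi(x,\omega)$ **admissible** if
$$|\psi|\le\tau,\qquad \mathbb E_\omega\,\psi(x,\omega)\psi(x',\omega)=K(x,x'),\qquad \psi(\cdot,\omega)\in\mathcal H_K\ \text{almost surely}.$$
The last condition says that the fitted model lies in the space where its error is measured. Necessarily $\tau\ge1$. Unless we call it fixed, the map may depend on $m,N,\lambda$, but not on the data.

Draw $\omega_1,\dots,\omega_m$ independently and set $\phi_m(x)=m^{-1/2}(\psi(x,\omega_l))_{l\le m}$. Each of $p$ processors holds $n=N/p$ samples and minimizes
$$\frac1{2n^2}\sum_{i,k}\big(y_i-y_k-g^T(\phi_m(x_i)-\phi_m(x_k))\big)^2+\lambda|g|^2 .$$
Our $\lambda$ is the $\lambda/2$ of [DRF]. DRank-RF is the average $\bar f_m$ of the local functions $g^T\phi_m$. DRank is the corresponding average $\bar f$ for the exact kernel. The case $p=1$ is allowed. We study
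$$\mathcal R=\mathbb E\big[\|\bar f_m-f_\rho\|_K^2\mid\text{inputs, features}\big]=\mathcal B+\mathcal V,$$
where $\mathcal B$ is the squared bias and $\mathcal V$ is the variance due to the labels.

Fix $\delta\in(0,1/2)$. Constants $c,C$ depend only on $d,\nu,r,\tau,\sigma,b_0,\delta$ and the density bounds. Let
$$\lambda_*=N^{-1/(2r+1+\gamma)}.$$
A method **attains the kernel rate** if, for some constant $C'$, all large $N$ and every $f_\rho\in\mathcal F_r$, we have $\mathcal R\le C'\lambda_*^{2r}$ with probability at least $1-\delta$. This is the rate of DRank in Theorem 2. It is also the minimax RKHS-norm rate for the analogous regression problem (Blanchard & Mücke, 2018).

## 3 FEATURE MAPS

### 3.1 PLAIN AND TILTED FOURIER FEATURES

For a probability density $\tilde\varrho\ge\varrho/2$, draw $\xi\sim\tilde\varrho$ and a uniform phase $\xi_0$, and put
$$\psi(x)=\sqrt{2\varrho(\xi)/\tilde\varrho(\xi)}\,\cos(\xi\cdot x+\xi_0).$$
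This is admissible with $\tau=2$. The usual, **plain** features have $\tilde\varrho=\varrho$.

Define $\Lambda\asymp m^{1/(2\nu)}$ by $\int_{|\xi|>\Lambda}\varrho=\delta/(4m)$. The **tilted** features use
$$\tilde\varrho=\frac\varrho2+\frac{\sqrt\varrho\,\mathbf 1_{|\xi|\le\Lambda}}{2\int_{|\xi|\le\Lambda}\sqrt\varrho}.$$

### 3.2 SPARSE BUMP FEATURES

Suppose $\nu>d/4$. Choose $q\in(1,2)$ and $\epsilon\in(0,\nu)$ with $q(d+2\epsilon)<4\nu$, and let $\chi(h)=\min(1,h)^{\nu-\epsilon}$. Draw a scale $h>0$ with density
$$\frac{h^{\nu-1}e^{-h}}{Z_0\,\Gamma(\nu)\,\chi(h)},$$
where $Z_0<\infty$ normalizes it. Draw $x_0$ uniformly in $[0,1]^d$ and independent uniform signs $\varsigma_i$. With lattice spacing $\ell=\sqrt h\,\chi(h)^{-1/d}$, put
$$\psi(x)=Z_0^{1/2}\pi^{-d/4}\sum_{i\in\mathbb Z^d}\varsigma_i\exp\Big(-\frac{|x-\ell(i+x_0)|^2}{2h}\Big).$$
Narrow bumps are far apart relative to their width. A rough feature is therefore usually negligible at the data, and receives little weight.

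**Complexity Analysis** Once the features are evaluated, the costs are those of [DRF]. For $m\le n$, each processor needs $\mathcal O(m^2n)$ time, $\mathcal O(mn)$ space and $\mathcal O(m)$ communication. We use the bump features only to locate the threshold, and claim no computational advantage for them.

## 4 THEORETICAL ANALYSIS

### 4.1 THE VARIANCE ADDED BY RANDOM FEATURES

**Theorem 1.** *Let $0<\lambda\le1$, $m\ge C$ and $n\lambda^\gamma\ge C$. Each of the following holds with probability at least $1-\delta$.*

*(a) For plain features and every $\nu>0$,*
$$\mathcal V\ge\frac{c\,m^{\beta+1}}{N(1+m\lambda)^2}.$$

*(b) For $\nu<d/2$ and any admissible map,*
$$\mathcal V\ge\frac{c\,m^{\beta}}{N(1+m\lambda)^2}.$$

**Theorem 2.** *Let $r\le1/2$, $0<\lambda\le N^{-1/(2+2r)}$, $m\lambda\ge C\log(2m)$ and $n\lambda\ge C\log(2n)$. Put $J=m^\beta$ for plain features, and $J=m^{\beta-1}$ for tilted features with $\nu<d/2$. With probability at least $1-\delta$,*
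$$\mathcal R\le C\Big(\lambda^{2r}+\frac1{N\lambda^{1+\gamma}}+\frac{J\log(2m)}{mN\lambda^2}\Big).$$
*The risk of DRank satisfies this bound without the last term.*

Table 1: The additional variance in the regime of Theorem 2. The upper and lower bounds differ by a factor $\log(2m)$.

| Features | Additional variance | Decays with $m$ when |
|---|---|---|
| Plain Fourier | $m^{d/(2\nu)-1}/(N\lambda^2)$ | $\nu>d/2$ |
| Best admissible map, $\nu<d/2$ | $m^{d/(2\nu)-2}/(N\lambda^2)$ | $\nu>d/4$ |

**Remark 1.** *The first row has a simple explanation. The largest sampled frequency is of order $m^{1/(2\nu)}$, so its cosine has squared $K$-norm of order $m^{1+\beta}$. Noise gives that cosine a coefficient of order $1/(m\lambda\sqrt N)$.*

**Remark 2.** *The lower bounds pass to the realized error. Our noise assumptions bound its conditional fourth moment by $C\mathcal R^2$. By Paley–Zygmund, $\|\bar f_m-f_\rho\|_K^2\ge\mathcal R/2$ with conditional probability bounded away from zero. Letting $m\to\infty$ with $\nu<d/2$ shows that Theorem 1 of [DRF] cannot hold as stated. Lemma 8 there uses an $L^2$ approximation bound as a bound in $\|\cdot\|_K$.*

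### 4.2 THE THRESHOLD FOR ARBITRARY FEATURES

**Theorem 3.** *(a) Let $\nu>d/4$. For the fixed map of Section 3.2, any inputs and any $\lambda>0$,*
$$\Big(\mathbb E_\omega\sup_{|y_i|\le1+b_0}\|\bar f_m-\bar f\|_K^q\Big)^{1/q}\le C_{q,\epsilon}\,\frac{n^{1/q-1/2}}{\lambda\,m^{1-1/q}}.$$

*(b) Let $\nu\le d/4$. Fix an admissible map and $N,p,\lambda$ with $\lambda\le1$ and $n\lambda^\gamma\ge C$. There are $v_m\to\infty$ such that $\mathbb P(\mathcal V\ge v_m)\ge1-\delta$.*

*(c) Let $\nu\le d/4$, $N\ge C$ and $p\le N^{r/(1+r)}$. For every admissible map, every $m\ge1$ and every $\lambda>0$, some $f_\rho\in\mathcal F_r$ satisfies*
$$\mathbb P\big(\mathcal R\ge cN^{-r/(1+r)}\big)\ge1-\delta .$$

**Corollary 1.** *Let $r\le1/2$ and $p\le N^{r/(1+r)}$.*

*(a) DRank-RF attains the kernel rate for some admissible map and tuning if and only if $\nu>d/4$.*

*(b) At $\lambda=\lambda_*$, plain features can attain it if and only if $\nu>d/2$. In that case, with*
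$$m_*=\lambda_*^{-4\nu^2/(4\nu^2-d^2)},$$
*$m=\Omega(m_*)$ is necessary and $m\ge m_*(\log N)^{1/(1-\beta)}$ is sufficient.*

*(c) Let $d/4<\nu<d/2$, $\lambda=\lambda_*$ and $m\ge1/\lambda_*$. Every admissible map needs $m=\Omega\big(\lambda_*^{-4\nu^2/((2\nu+d)(4\nu-d))}\big)$. Tilted features succeed once $m$ exceeds both lower limits by a suitable power of $\log N$.*

**Remark 3.** *For the Laplace kernel $e^{-|x-x'|}$, where $\nu=1/2$, plain features at $\lambda_*$ miss the kernel rate in every dimension. Bump features attain it for $d=1$, and no admissible map does for $d\ge2$. For $\nu=3/2$, the required number of plain features is about $\lambda_*^{-9/8}$ when $d=1$ and $\lambda_*^{-9/5}$ when $d=2$. No number suffices when $d\ge3$.*

## 5 COMPARED WITH THE RELATED WORKS

Rudi & Rosasco (2017) obtain optimal $L^2$ regression rates for any bounded feature map. In our parametrization they use about $\lambda_*^{-1-2r\gamma}$ features. Wang (2026) extends this theory to misspecified targets and heavy-tailed noise. These guarantees hold for all larger $m$ and have no analogue of our thresholds.

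In stronger norms, optimal statistical rates are known for exact kernel methods (Blanchard & Mücke, 2018; Fischer & Steinwart, 2020), and for Nyström and sketching methods (Wang & Wang, 2026). Those estimators are combinations of kernel sections. Theorem 3(c) shows that bounded unbiased random features behave differently.

The closest results for random features concern approximation of a noiseless target. Bach (2017, Section 5) treats interpolation norms and observes that his bound stops decaying at the RKHS norm. Ming & Yu (2026, Theorem 2.3) obtain simultaneous approximation in interpolation norms strictly weaker than the RKHS norm, under a summability condition on the eigenvalues. We treat the endpoint norm, for the estimator trained on noisy samples, with lower bounds.

Heavy-tailed frequencies are already known to damage other properties of Fourier features. Examples are relative kernel distances (Cheng et al., 2022) and kernel gradients (Struski et al., 2026). To our knowledge, neither threshold, the count $m_*$, nor an RKHS-norm lower bound over all bounded feature maps has appeared before.

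Several ingredients are borrowed. Reweighting frequencies follows Bach (2017) and Avron et al. (2017). The bump map combines the Gaussian mixture formula for Matérn kernels with spot noise (van Wijk, 1991) and randomly shifted grids (Rahimi & Recht, 2007). The Gram matrix estimate that opens Lemma 1 is classical (Wendland, 2005).

## 6 CONCLUSIONS

For Matérn kernels, RKHS-norm learning with random features has threshold $\nu=d/2$ for plain Fourier features at the kernel's optimal regularization. It has threshold $\nu=d/4$ over all admissible maps and tunings.

Our upper rates assume $r\le1/2$ and lose one logarithm in the additional variance. We have not determined the best rate of plain features with $\lambda\ll\lambda_*$, and we do not analyze the communication rounds of [DRF]. The lower bounds do not apply to biased kernel approximations, post-processed estimators, or the $L^2$ risk.

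## REFERENCES

- [DRF] *Distributed Least Square Ranking with Random Features.* Manuscript.
- Avron, Kapralov, Musco, Musco, Velingker, Zandieh (2017). Random Fourier features for kernel ridge regression. arXiv:1804.09893.
- Bach (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18.
- Blanchard, Mücke (2018). Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.* 18.
- Chen (2012) and Chen et al. (2021). Works on regularized and distributed least square ranking, as cited in [DRF].
- Cheng, Jiang, Wei, Wei (2022). On the relative error of random Fourier features for preserving kernel distance. arXiv:2210.00244.
- Edmunds, Triebel (1996). *Function Spaces, Entropy Numbers, Differential Operators.* Cambridge.
- Fischer, Steinwart (2020). Sobolev norm learning rates for regularized least-squares algorithms. *JMLR* 21.
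- Ming, Yu (2026). Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401.
- Oliveira (2010). Sums of random Hermitian matrices and an inequality by Rudelson. *Electron. Commun. Probab.* 15.
- Rahimi, Recht (2007). Random features for large-scale kernel machines. *NeurIPS.*
- Rudi, Rosasco (2017). Generalization properties of learning with random features. *NeurIPS.*
- Struski, Blazhko, Kubaty, Tabor (2026). LAPLEX: The FFT of learnable Laplace kernels. arXiv:2605.24584.
- van Wijk (1991). Spot noise: texture synthesis for data visualization. *SIGGRAPH.*
- Wang (2026). On the optimality of random features under general conditions. arXiv:2610.18333.
- Wang, Wang (2026). Random projections for spectral algorithms: optimal rates in Sobolev norms. arXiv:2610.30948.
- Wendland (2005). *Scattered Data Approximation.* Cambridge.

## A PRELIMINARY DEFINITIONS

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Standard tools are stated in Appendix E.

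Regard $\psi$ as a random element of $\mathcal H_K$ and put $a=\|\psi\|_K^2$. Unbiasedness gives
$$\mathbb E\langle\psi,f\rangle^2=\|f\|_K^2\tag{1}$$
for finite combinations of kernel sections, and hence for all $f\in\mathcal H_K$ by density. Applying Cauchy–Schwarz coordinatewise, any square-integrable random vector $v$ satisfies
$$\|\mathbb E\,\psi v^T\|_2^2\le\mathbb E|v|^2.\tag{2}$$
Expectations are understood weakly when necessary.

For one processor, let $S_0f=n^{-1/2}(f(x_i))_i$, $W=I-\mathbf 1\mathbf 1^T/n$ and $S=WS_0$. Put $z=S\psi$, so that $|z|\le\tau$. Define
$$\Psi g=m^{-1/2}\sum_lg_l\psi_l,\qquad Z=S\Psi,\qquad G=SS^*=\mathbb E_\omega zz^T,$$
$$G_m=ZZ^T=\frac1m\sum_lz_lz_l^T,\qquad X=\Psi Z^T=\frac1m\sum_l\psi_lz_l^T,\qquad A=X(G_m+\lambda)^{-1}.$$
With $\bar y=n^{-1/2}(y_i)_i$, the local estimator is $A\bar y$. Its exact counterpart is $S^*(G+\lambda)^{-1}\bar y$. Independence of the noise gives
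$$\frac{\sigma^2}{Np}\sum_{j=1}^p\|A_j\|_2^2\le\mathcal V\le\frac{b_0^2}{Np}\sum_{j=1}^p\|A_j\|_2^2.\tag{3}$$

Since $\mathbb ES^*S=(1-1/n)L_K$, concavity and Proposition 1 give, for every $\kappa>0$,
$$\mathbb E\operatorname{tr}G_m(G_m+\kappa)^{-1}\le\mathbb E\operatorname{tr}G(G+\kappa)^{-1}\le C\kappa^{-\gamma}.\tag{4}$$

Multiplying by a smooth cutoff shows that $\|\cos(\xi\cdot x+\xi_0)\|_K^2\le C(1+|\xi|^2)^s$. Hence
$$a\le C/\tilde\varrho(\xi)\quad\text{for Fourier features},\qquad \mathbb E\min(a,t)\le\int\min(C,t\varrho)\le Ct^\gamma\quad\text{for plain ones}.\tag{5}$$

## B PROOF OF THEOREM 1

Lemma 1 will imply that features of moderate norm cannot account for the whole kernel. Lemma 2 shows that the remaining features cannot cancel one another in the estimator.

### B.1 BOUND TERMS

**Lemma 1.** *Let $E\subset\mathcal H_K$ be a fixed subspace of dimension at most $k$, and let $k'$ be an integer with $1\le k'\le\min(k,n/4)$. With probability at least $1-\delta$, every subspace $E'$ of dimension at most $k'$ satisfies*
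$$\frac1n\sum_i\operatorname{dist}^2(K_{x_i},E+E')\ge c_1k^{-1/\beta}.$$

*Proof.* Take $h$-separated points $x_i'$, with $h\le1$. Let $\varphi_0$ be smooth, supported in the ball of radius $1/2$, with $\varphi_0(0)=1$. The function $f=\sum_iv_i\varphi_0((\cdot-x_i')/h)$ takes the values $v_i$ at these points. Also $\|f\|_K^2\le Ch^{-2\nu}|v|^2$, by disjointness of supports at integer Sobolev orders and interpolation. Pairing $f$ with $\sum_iv_iK_{x_i'}$ shows that the Gram matrix of the points is at least $ch^{2\nu}I$.

A set of $\rho_{\mathcal X}$-measure above $\delta/4$ contains $10k$ points that are $h$-separated with $h=ck^{-1/d}$. If $\dim F\le5k$, the squared distances of their kernel sections to $F$ sum to at least $5k\,ch^{2\nu}$. So there is $\Delta=ck^{-1/\beta}$ such that, for every such $F$,
$$\rho_{\mathcal X}\{x:\operatorname{dist}^2(K_x,F)\le\Delta\}\le\delta/4 .$$

Split $n'\ge n/2$ of the inputs into groups of size $4k'$. Call a point good if its section has squared distance above $\Delta$ from the span of $E$ and the other sections in its group. By Markov's inequality, with probability at least $1-\delta$ there are at least $3n'/4$ good points.

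In a group with $j$ good points, project their sections onto $E^\perp$. The inverse of the resulting Gram matrix has diagonal entries at most $1/\Delta$, and hence trace at most $4k'/\Delta$. So at most $k'$ eigenvalues of the Gram matrix are below $\Delta/4$. The squared distances of these vectors to any $k'$-dimensional subspace therefore sum to at least $(j-2k')\Delta/4$. Summing over groups gives $n'\Delta/16$. ∎

**Lemma 2.** *Fix the inputs, $\theta\ge m^2\lambda^2$ and $t\ge m$. Put $T=t/\theta$ and $\kappa=\min(\theta,\sqrt\theta)/m$. Let $\Pi$ be the spectral projection of $G$ onto $[0,\kappa]$, and set*
$$v=\Pi z,\qquad b=|v|^2,\qquad u=\mathbf 1_{a\ge t}\min\Big(\frac{ab}{b+\theta},T\Big),\qquad\eta=\mathbb E_\omega u.$$
*There is $L=L(\tau,\delta)$ such that, if $\eta\ge LT/m$, then $\|A\|_2^2\ge cT$ with probability at least $1-\delta$ over the features.*

*Proof.* Put $\varphi=u/(ab)$, with $\varphi=0$ when $u=0$. Define $w=\varphi\,\psi v^T$, $\bar w=\mathbb Ew$ and $U=\sum_lw_l$. We use
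$$\langle X,U\rangle=\langle A,U(G_m+\lambda)\rangle\le\|A\|_2\,\|U(G_m+\lambda)\|_2.\tag{6}$$
Since $\varphi\le1/(b+\theta)$, and $a\ge m$ whenever $\varphi\ne0$,
$$\|w\|_2^2\le\frac u\theta,\qquad\|wz\|_K^2\le u,\qquad\varphi^2b\le\frac u{\theta m},\qquad\varphi^2b^2\le\frac um.\tag{7}$$
By (2), $\|\bar w\|_2^2\le\eta/(\theta m)$. Primes below denote an independent copy.

*The left side of (6).* We have
$$\langle X,U\rangle=\frac1m\sum_lu_l+\frac1m\sum_{l\ne k}H(\omega_l,\omega_k),\qquad H(\omega,\omega')=\langle\psi',wz'\rangle.$$
The first term has mean $\eta$ and variance at most $T\eta/m$. By (1), $\mathbb E_{\omega'}H=\varphi b\ge0$. Using (1), (7) and $|z'|\le\tau$,
$$\mathbb EH^2\le\frac{\tau^2\eta}\theta,\qquad\mathbb E(\mathbb E_{\omega'}H)^2\le\frac{\tau^2\eta}{\theta m},\qquad\mathbb E(\mathbb E_\omega H)^2\le\tau^2\|\bar w\|_2^2\le\frac{\tau^2\eta}{\theta m}.$$
By Proposition 3, the second term has nonnegative mean and variance at most $C\eta/\theta\le CT\eta/m$. Chebyshev's inequality gives $\langle X,U\rangle\ge\eta/2$ outside an event of probability $C/L$.

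*The right side of (6).* Write
$$U(G_m+\lambda)=\lambda U+\frac1m\sum_lw_lz_lz_l^T+\frac1m\sum_{l\ne k}w_lz_kz_k^T.$$
The first term has second moment at most $\lambda^2(m\eta/\theta+m^2\|\bar w\|_2^2)\le2\eta/m$.

For the second, $wzz^T=\varphi b\,\psi z^T$. By (2) and (7), the second moment of the average is at most $\tau^2\eta/m+\tau^2\mathbb E\varphi^2b^2\le2\tau^2\eta/m$.

For the third, now put $H=wz'z'^T$. Note that $w=w\Pi$, $\kappa/\theta\le1/m$ and $\kappa^2/\theta\le1/m^2$. Therefore
$$\mathbb E\|H\|_2^2\le\frac{\tau^2\kappa\eta}\theta\le\frac{\tau^2\eta}m,\qquad\mathbb E\|\mathbb E_{\omega'}H\|_2^2=\mathbb E\|wG\|_2^2\le\frac\eta{m^2},$$
$$\mathbb E\|\mathbb E_\omega H\|_2^2\le\tau^2\kappa\|\bar w\|_2^2\le\frac{\tau^2\eta}{m^2},\qquad\|\mathbb EH\|_2^2\le\kappa^2\|\bar w\|_2^2\le\frac\eta{m^3}.$$
Proposition 3 bounds its second moment by $C\eta/m$.

By Markov's inequality, $\|U(G_m+\lambda)\|_2^2\le C\eta/m$ with probability at least $1-\delta/2$. For $L$ large, (6) now gives $\|A\|_2^2\ge cm\eta\ge cT$. ∎

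**Lemma 3.** *Under the conditions of Theorem 1, let $A$ be computed with any regularization parameter in $(0,\lambda]$. Each bound below holds with probability at least $1-\delta$.*

*(a) For plain features, $\|A\|_2^2\ge cm^{\beta+1}/(1+m\lambda)^2$.*

*(b) For $\nu<d/2$ and any admissible map, $\|A\|_2^2\ge cm^\beta/(1+m\lambda)^2$.*

*(c) If in (b) also $m\lambda\le1$ and $n\lambda^2\ge1$, then $\|A\|_2^2\ge c\min(m^\beta,n)/(m^2\lambda^2+1/m)$.*

*Proof.* We choose $\theta$ and $t$ so that Lemma 2 applies. Lemma 1, Lemma 2 and the following estimate are each used with failure probability $\delta/3$. By (4) and Markov's inequality,
$$1+\operatorname{rank}(I-\Pi)\le k_0:=\lceil1+C\kappa^{-\gamma}\rceil.$$

Consider the set of features
$$B=\{a<t\}\cup\{b>\theta,\ t\le a\le T\}.$$
On its second part, $u\ge a/2$. Outside $B$ there are two cases. If $b\le\theta$, then $u\ge T\min(b/2,1)$. If $b>\theta$ and $a>T$, then $u\ge T/2$. Since $b\le\tau^2$, we obtain
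$$\mathbb E_\omega[a;B]\le t+2\eta,\qquad\eta\ge\frac T{2\tau^2}\,\mathbb E_\omega[b;B^c].\tag{8}$$

Suppose that $\mathbb E_\omega[a;B]\le k/2$. The operator $Q_B=\mathbb E_\omega[\psi\otimes\psi;B]$ is at most $I$ and has trace at most $k/2$. Its eigenvalues above $1/2$ thus correspond to a subspace $E_B$ of dimension at most $k$, and $I-Q_B\succeq\frac12P_{E_B^\perp}$. The range $E_0$ of $S_0^*-S^*\Pi$ has dimension at most $k_0$. Hence
$$\mathbb E_\omega[b;B^c]=\operatorname{tr}\big(\Pi S(I-Q_B)S^*\Pi\big)\ge\frac1{2n}\sum_i\operatorname{dist}^2(K_{x_i},E_B+E_0).\tag{9}$$
In each case below, Lemma 1 bounds this from below by $c_1(2k)^{-1/\beta}/2$. Choose $c_2$ so small that this is at least $2\tau^2L/m$ whenever $k\le c_2m^\beta$. Then (8) gives $\eta\ge LT/m$.

*Cases (a) and (b).* Take $\theta=\tau^2+m^2\lambda^2$ and $k=\lfloor c_2m^\beta\rfloor$. Then $B=\{a<t\}$, so $E_B$ does not depend on the inputs. Since $\kappa\ge\max(\lambda,1/m)$ and $\gamma<\beta$, we have $k_0\le\min(k,n/4)$. Lemma 1 applies with $E=E_B$ and $E'=E_0$.

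In (b), take $t=k/2$, which exceeds $m$ because $\beta>1$. In (a), inequality (5) permits $t=ck^{1/\gamma}\asymp m^{1+\beta}$. In both cases $\mathbb E_\omega[a;B]\le k/2$, and Lemma 2 gives the claim.

*Case (c).* Take
$$\theta=m^2\lambda^2+1/m,\qquad k=\lfloor\min(c_2m^\beta,n/8)\rfloor,\qquad t=\frac k{2+4L}.$$
For large $m$ we have $t\ge m$, since $\beta>1$ and $n\ge m^2$. Also $\theta\le2$, so $\kappa\ge\theta/(2m)\ge\frac12\max(m^{-2},m/n)$. As $2\gamma<\beta$, this gives $k_0\le k$ for large $m$.

Suppose $\eta<LT/m$. Then $\eta<Lt$, and (8) gives $\mathbb E_\omega[a;B]\le k/2$. Apply Lemma 1 to (9) with $E=\{0\}$, $E'=E_B+E_0$ and both dimension bounds equal to $2k$. This yields $\eta\ge LT/m$, a contradiction. So Lemma 2 applies. ∎

### B.2 PROOF OF THEOREM 1

Apply Lemma 3 with $\delta/2$ on each processor. By Markov's inequality, with probability at least $1-\delta$ its bound holds on at least half of the processors. Now use (3). The same argument turns Lemma 3(c) into a lower bound for $N\mathcal V$. ∎

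## C PROOF OF THEOREM 2

Write $\ell_m=\log(2m)$ and $\mathbf 1_\Lambda=\mathbf 1_{|\xi|\le\Lambda}$. For both maps,
$$\int_{|\xi|\le\Lambda}\varrho/\tilde\varrho\le CJ.$$
Indeed, the integral is $C\Lambda^d$ for plain features. For tilted ones it is at most $2(\int_{|\xi|\le\Lambda}\sqrt\varrho)^2\le C\Lambda^{d-2\nu}$. From (5), Plancherel's identity and the bounded input density, we obtain
$$\mathbb E_\omega[a\mathbf 1_\Lambda\psi(x)^2]\le CJ,\qquad\mathbb E_\omega\Big[a\Big(\int\psi f\,d\rho_{\mathcal X}\Big)^2\Big]\le C\|f\|^2_{L^2(\rho_{\mathcal X})}.\tag{10}$$

### C.1 BOUND TERMS

**Lemma 4.** *There is an event $\mathcal E$, depending only on the features and of probability at least $1-\delta/2$, on which all $|\xi_l|\le\Lambda$ and*
$$\|\Psi g\|_K^2\le C\sum_l(1+a_l\ell_m/m)\,g_l^2\qquad\text{for all }g\in\mathbb R^m.$$

*Proof.* The frequency condition fails with probability at most $\delta/4$. The vector $Y=\psi/\sqrt{1+a\ell_m/m}$ satisfies $\|Y\|_K^2\le m/\ell_m$ and $\mathbb EY\otimes Y\preceq I$. By Proposition 2, $\|m^{-1}\sum_lY_l\otimes Y_l\|\le C$ with probability at least $1-\delta/4$. This is equivalent to the displayed inequality. ∎

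For one processor, define
$$\zeta=\langle f_\rho,(S^*S+\lambda)^{-1}f_\rho\rangle,\qquad M=\mathbb E_\omega[a\mathbf 1_\Lambda zz^T],\qquad M'=\mathbb E_\omega[\min(a,\tau^2/\lambda)\,zz^T].$$

**Lemma 5.** *Let $\Xi\ge1$ be the least number such that $\zeta\le\Xi\lambda^{2r-1}$, $\|M\|\le\Xi(1+J\lambda)$ and $\|M'\|\le\Xi$. Then $\mathbb E\,\Xi^3\le C$.*

*Proof.* Let $Y_i=(L_K+\lambda)^{-1/2}(K_{x_i}-\mathbb EK_x)$. Apply Proposition 2, with deviation $1/4$, to $(1,Y_i)\in\mathbb R\oplus\mathcal H_K$, whose squared norm is at most $C/\lambda$. This controls both the sample mean and the second moment of the $Y_i$, and gives $S^*S+\lambda\succeq(L_K+\lambda)/2$. Since $r\le1/2$, it follows that $\zeta\le2\lambda^{2r-1}$.

Next consider $\sqrt a\,\mathbf 1_\Lambda\psi(x_i,\cdot)$ as vectors in $L^2$ of the feature distribution. By (10), their squared norms are at most $CJ$, and their second moment operator has norm at most $C$. The norm of their empirical second moment dominates $\|M\|$. Proposition 2, with deviation $C(1+J\lambda)$, gives $\|M\|\le C(1+J\lambda)$. With the weight $\min(a,\tau^2/\lambda)$ the squared norms are at most $C/\lambda$, and the same argument gives $\|M'\|\le C$.

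These estimates fail with total probability at most $12n^2e^{-cn\lambda}\le\lambda^4$. The deterministic bounds $\zeta\le1/\lambda$, $\|M\|\le CJ$ and $\|M'\|\le C/\lambda$ give $\Xi\le C/\lambda$ always. ∎

### C.2 PROOF OF THEOREM 2

*Variance.* Apply Lemma 4 to the columns of $Z^T(G_m+\lambda)^{-1}$. On $\mathcal E$,
$$\|A\|_2^2\le\frac C\lambda\operatorname{tr}G_m(G_m+\lambda)^{-1}+\frac{C\ell_m}{m^2\lambda^2}\sum_la_l\mathbf 1_\Lambda(\xi_l)|z_l|^2 .$$
By (3), (4) and (10),
$$\mathbb E[\mathcal V;\mathcal E]\le\frac CN\Big(\lambda^{-1-\gamma}+\frac{J\ell_m}{m\lambda^2}\Big).\tag{11}$$

*Bias.* By convexity it suffices to treat one processor. Fix its inputs, and put
$$\alpha=(G+\lambda)^{-1}Sf_\rho,\qquad\alpha_m=(G_m+\lambda)^{-1}Sf_\rho,\qquad e=\alpha_m-\alpha.$$
The local bias is
$$X\alpha_m-f_\rho=(S^*\alpha-f_\rho)+(X-S^*)\alpha+\Psi Z^Te.\tag{12}$$
Direct calculation gives $\|S^*\alpha-f_\rho\|_K^2+\lambda|\alpha|^2=\lambda\zeta\le\Xi\lambda^{2r}$. This bounds the first term. Together with (4), it also proves the assertion about DRank.

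On $\mathcal E$, $X\alpha$ is an average of independent copies of $\mathbf 1_\Lambda\psi z^T\alpha$. By (2), their mean differs from $S^*\alpha$ by at most $\tau|\alpha|/\sqrt m$. Thus
$$\mathbb E_\omega[\|(X-S^*)\alpha\|_K^2;\mathcal E]\le\frac{(\|M\|+\tau^2)|\alpha|^2}m\le C\,\Xi^2\lambda^{2r}(1+J/m).$$

For the third term of (12), note that $e=-(G_m+\lambda)^{-1}(G_m-G)\alpha$. Proposition 2, applied to $(G+\lambda)^{-1/2}z_l$, gives $G_m+\lambda\succeq(G+\lambda)/2$ except with probability $\lambda^4$. We always have $e^T(G_m+\lambda)e\le C/\lambda^2$. Since $|(G+\lambda)^{-1/2}z|^2\le\min(a,\tau^2/\lambda)$,
$$\mathbb E_\omega\big[|Z^Te|^2+\lambda|e|^2\big]\le\frac2m\alpha^TM'\alpha+C\lambda^2\le C\,\Xi^2\lambda^{2r}.\tag{13}$$
In particular $\mathbb E_\omega|\alpha_m|^2\le C\,\Xi^2\lambda^{2r-1}$.

Let $\alpha_{-l}=(G_m-z_lz_l^T/m+\lambda)^{-1}Sf_\rho$, which is independent of $\omega_l$. The Sherman–Morrison formula gives
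$$|z_l^T\alpha_m|\le|z_l^T\alpha_{-l}|,\qquad|\alpha_{-l}|\le\Big(1+\frac{\tau^2}{m\lambda}\Big)|\alpha_m|\le2|\alpha_m|.$$
Consequently
$$\mathbb E_\omega[a_l\mathbf 1_\Lambda(\xi_l)(z_l^Te)^2]\le2\|M\|\big(\mathbb E_\omega|\alpha_{-l}|^2+|\alpha|^2\big)\le C\,\Xi^3(1+J\lambda)\lambda^{2r-1}.$$
Lemma 4, (13) and $m\lambda\ge\ell_m$ now give
$$\mathbb E_\omega[\|\Psi Z^Te\|_K^2;\mathcal E]\le C\,\Xi^3\lambda^{2r}(1+J\ell_m/m).$$

By Lemma 5, $\mathbb E[\mathcal B;\mathcal E]\le C\lambda^{2r}(1+J\ell_m/m)$. Add (11), use $\lambda^{2r}\le1/(N\lambda^2)$, and apply Markov's inequality. ∎

## D PROOFS OF THEOREM 3 AND COROLLARY 1

### D.1 BOUND TERMS

Let $(\mu_k,e_k)$ be the eigenpairs of $L_K$ with $\mu_k>0$, in decreasing order and orthonormal in $\mathcal H_K$.

**Lemma 6.** *The target $f_\rho=\mu_k^re_k$ has $\mathcal B\ge\mu_k^{2r}/4$ with probability at least $1-\delta$ in either of the following situations.*

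*(a) For any $k$ with $\mu_k\le\delta^2\lambda/4$.*

*(b) For some $k\in(\bar k,2\bar k]$, provided there is $\epsilon\ge0$ with $\epsilon\mu_{\bar k}\le\delta\lambda/32$ and $\mathbb E\dim F\le\delta\bar k/8$. Here $F$ is the spectral subspace of $\Psi\Psi^*$ for $(\epsilon,\infty)$.*

*Proof.* The conditional mean of the estimator is $\mu_k^r\Psi g$, where $g$ is the average over processors of $Z^T(G_m+\lambda)^{-1}Se_k$. Since $\|Z^T(G_m+\lambda)^{-1}\|\le\lambda^{-1/2}$, we have $\mathbb E|g|^2\le\mu_k/\lambda$. We must show that $\|e_k-\Psi g\|_K\ge1/2$.

(a) By (1), $\mathbb E|\Psi^*e_k|^2=1$. Hence $\mathbb E|\langle e_k,\Psi g\rangle|\le\sqrt{\mu_k/\lambda}\le\delta/2$, and Markov's inequality applies.

(b) Some $k\in(\bar k,2\bar k]$ has $\mathbb E\|P_Fe_k\|_K^2\le\delta/8$. With probability at least $1-\delta$, both $\|P_Fe_k\|_K^2\le1/4$ and $\epsilon|g|^2\le1/16$ hold. Projecting onto $F^\perp$ gives $\|e_k-\Psi g\|_K\ge\sqrt3/2-1/4$. ∎

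### D.2 PROOF OF THEOREM 3

(a) The bump features are uniformly bounded because $\ell\ge\sqrt h$. Averaging over the signs and the shift gives
$$\mathbb E[\psi(x)\psi(x')\mid h]=Z_0\,\chi(h)\,e^{-|x-x'|^2/(4h)}.$$
Unbiasedness follows from the mixture formula
$$K(x,x')=\frac1{\Gamma(\nu)}\int_0^\infty h^{\nu-1}e^{-h}e^{-|x-x'|^2/(4h)}\,dh.$$
The same averaging gives $\mathbb E[|\psi(x)|\mid h]\le C\chi(h)$. By boundedness, $\mathbb E[|\psi(x)|^q\mid h]\le C\chi(h)$.

Derivatives of $\psi$ of order $j$ are bounded by
$$Ch^{-j/2}\sum_i\exp\big(-|x-\ell(i+x_0)|^2/(4h)\big).$$
This sum is uniformly bounded and periodic, with integral $Ch^{d/2}$ per lattice cell. For $h\le1$ it follows that $\|\psi\|_{H^j(\mathcal X)}^2\le Ch^{-j}(h^{d/2}+\chi(h))$. For $h>1$ these norms are bounded. Interpolation gives $a\le C(1+h^{-\nu}+h^{-d/2-\epsilon})$. So the map is admissible, and
$$\sup_x\mathbb E\big[a^{q/2}|\psi(x)|^q\big]\le C\int_0^\infty h^{\nu-1}e^{-h}\big(1+h^{-q\nu/2}+h^{-q(d+2\epsilon)/4}\big)\,dh<\infty.$$

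Since $|z|^q\le n^{-q/2}\sum_i|\psi(x_i)|^q$ and $\mathbb E_\omega X=S^*$, Proposition 4 gives
$$\mathbb E_\omega\|X-S^*\|_2^q\le Cm^{1-q}n^{1-q/2}.$$
Using $SX=G_m$, the difference of the local estimators is
$$A\bar y-S^*(G+\lambda)^{-1}\bar y=\lambda(S^*S+\lambda)^{-1}(X-S^*)(G_m+\lambda)^{-1}\bar y.$$
Its norm is at most $\|X-S^*\|_2(1+b_0)/\lambda$. Averaging over processors proves (a).

(b) For a fixed map, dominated convergence gives $\mathbb E[a;a<t]=o(t)$. In the proof of Lemma 3(b) we may therefore choose $t$ with $t/k\to\infty$. Since $\beta\ge2$, we get $T=t/(\tau^2+m^2\lambda^2)\to\infty$. Conclude as in Section B.2.

(c) Put $\bar\lambda=N^{-1/(2+2r)}$. Then $n\bar\lambda^2\ge1$, and
$$\bar\lambda^{2r}=\frac1{N\bar\lambda^2}=N^{-r/(1+r)}.$$
If $\lambda>\bar\lambda$, use Lemma 6(a) with $k\asymp\bar\lambda^{-\gamma}$. If $m<\bar\lambda^{-\gamma}$, use Lemma 6(b) with $\epsilon=0$ and $\bar k=\lceil8\bar\lambda^{-\gamma}/\delta\rceil$, noting that $\dim F\le m$. In both cases Proposition 1 gives $\mathcal B\ge c\bar\lambda^{2r}$.

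Otherwise $\lambda\le\bar\lambda$ and $m\ge\bar\lambda^{-\gamma}$. Apply Lemma 3 with upper bound $\bar\lambda$, recalling that $\beta\ge2$ and $\gamma\ge2/3$. If $m\bar\lambda\ge1$, part (b) gives $N\mathcal V\ge c\bar\lambda^{-2}$. If $m\bar\lambda<1$, then $n\ge m^2$, and part (c) gives
$$N\mathcal V\ge\frac{cm^2}{m^2\bar\lambda^2+1/m}\ge c\min(\bar\lambda^{-2},m^3)\ge c\bar\lambda^{-2}.\qquad∎$$

### D.3 PROOF OF COROLLARY 1

The restriction on $p$ ensures that $n\lambda_*/\log(2n)\to\infty$.

(a) DRank attains the kernel rate by Theorem 2. For $\nu>d/4$, Theorem 3(a) transfers the rate to bump features when $m$ is a large enough power of $N$. For $\nu\le d/4$, Theorem 3(c) excludes it, because $\gamma<1$.

(b) We first show that $m\lambda_*$ must stay bounded away from zero. Split the features according to whether $a_l>m\epsilon$. Bound the first group by its rank and the second by its trace. With (5), this gives
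$$\dim F\le\sum_l\min\Big(1,\frac{a_l}{m\epsilon}\Big),\qquad\mathbb E\dim F\le Cm^\gamma\epsilon^{\gamma-1}.$$
Suppose $m\lambda_*\to0$ along a subsequence. For fixed $\Theta\ge1$, take $\bar k=\lceil(\Theta\lambda_*)^{-\gamma}\rceil$ and $\epsilon=\delta\lambda_*/(32\mu_{\bar k})\asymp1/\Theta$. Then $\mathbb E\dim F=o(\bar k)$, and Lemma 6(b) gives $\mathcal B\ge c(\Theta\lambda_*)^{2r}$. As $\Theta$ is arbitrary, the kernel rate fails.

With $m\lambda_*$ bounded below, Theorem 1(a) forces $m^{\beta-1}=\mathcal O(\lambda_*^{1-\gamma})$. This is impossible for $\beta\ge1$. For $\beta<1$ it means $m=\Omega(m_*)$, since $(1-\gamma)/(1-\beta)=4\nu^2/(4\nu^2-d^2)$. Theorem 2 gives sufficiency.

(c) Theorem 1(b) forces $m^{\beta-2}=\mathcal O(\lambda_*^{1-\gamma})$, and $(1-\gamma)/(2-\beta)=4\nu^2/((2\nu+d)(4\nu-d))$. Theorem 2 again gives sufficiency. ∎

## E PROPOSITIONS

**Proposition 1** (Edmunds & Triebel, 1996). *The positive eigenvalues of $L_K$ satisfy $\mu_k\asymp k^{-1/\gamma}$.*

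The cited result gives singular values of order $k^{-s/d}$ for the embedding $H^s(\mathcal X)\to L^2(\mathcal X)$. The density bounds change only constants. The operator $L_K$ differs from the uncentered covariance operator by rank one, so their eigenvalues interlace.

**Proposition 2** (Oliveira, 2010, Lemma 1). *Let $Y_1,\dots,Y_n$ be i.i.d. in a separable Hilbert space, with $\|Y_i\|^2\le B$ and $\|\mathbb EY_i\otimes Y_i\|\le1$. For an absolute $c>0$ and all $t>0$,*
$$\mathbb P\Big(\Big\|\frac1n\sum_iY_i\otimes Y_i-\mathbb EY_1\otimes Y_1\Big\|>t\Big)\le4n^2e^{-cn\min(t,t^2)/B}.$$

The bound does not involve the dimension, so it passes from finite dimensions to Hilbert spaces by projection.

**Proposition 3** (Hoeffding decomposition). *For a square-integrable Hilbert-valued $H(\omega,\omega')$ and i.i.d. $\omega_l$,*
$$\mathbb E\Big\|\frac1m\sum_{l\ne k}H(\omega_l,\omega_k)-(m-1)\mathbb EH\Big\|^2\le C\Big(m\,\mathbb E\|\mathbb E_\omega H\|^2+m\,\mathbb E\|\mathbb E_{\omega'}H\|^2+\mathbb E\|H\|^2\Big).$$

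*Proof.* Split $H-\mathbb EH$ into its two centered one-variable parts and a remainder centered in each variable. The former give sums of independent terms. Remainders indexed by different unordered pairs are orthogonal. ∎

**Proposition 4.** *For independent centered Hilbert-valued $Y_l$ and $1\le q\le2$, we have $\mathbb E\|\sum_lY_l\|^q\le2^q\sum_l\mathbb E\|Y_l\|^q$.*

*Proof.* Symmetrize with random signs, apply Jensen's inequality to the signs, and use $(\sum_l\|Y_l\|^2)^{q/2}\le\sum_l\|Y_l\|^q$. ∎
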